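# Fairness versus running time trade-off in infinite horizon Pareto multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-objective multi-armed bandits, Pareto regret, Fair exploitation, Computational hardness

**Abstract:** A Pareto bandit algorithm should pull dominated arms rarely, pull the Pareto optimal arms evenly, and run quickly. We prove that any two of these goals can be met, but not all three. For $K$ arms and $D$ objectives, we first give a fair algorithm with optimal regret, whose running time is $K^D$ times a polynomial. We then show, under standard complexity assumptions, that every fair algorithm that is substantially faster has regret almost $\sqrt n$ on instances where the first has regret $O(D^{5/2}\ln n)$. We also identify the coefficient of $\ln n$ at which hardness sets in. It is the coefficient of Pareto UCB2. No fast algorithm with bounded imbalance can be guaranteed to improve on it, even on instances where the optimum is polynomially smaller.

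## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), each of $K$ arms returns independent reward vectors from an unknown distribution on $[0,1]^D$. The objectives may be dependent within one pull. Arms are compared by Pareto dominance of their means, so there is a whole front of optimal arms (Drugan and Nowé, 2013).

Drugan and Manderick (2015) ask an algorithm to avoid dominated arms while sharing its pulls equally over this front. Their criteria include the projection regret, the variance regret and the running time. For exploitative Pareto UCB2 they state a projection regret bound whose leading term approaches $\sum_i D\ln n/(2\Delta_i)$, where $\Delta_i$ is the distance of arm $i$ to the front. They study the other two criteria by simulation. This leaves open whether one algorithm can be good in all three.

Without fairness, logarithmic regret is obtained by optimising a single objective (Xu and Klabjan, 2023). Guan and Xu (2026) conclude that Pareto regret is no harder than scalar regret, and suggest fairness as a possible source of hardness. Xu (2026) obtains balanced sampling with logarithmic regret, with bounds in terms of coordinatewise gaps. For identifying the front, Crepon et al. (2024) give an asymptotically optimal method that takes time exponential in $D$. Kone et al. (2025) and Das et al. (2025) propose cheaper methods with asymptotic optimality guarantees.

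The main result of this paper is that fairness makes low regret computationally hard. Gaps between computation and statistics are known in reinforcement learning with function approximation (Kane et al., 2022). Here the arms are listed explicitly and share no structure. To our knowledge, no computational lower bound on regret was known in this model.

Section 2 defines the problem. Section 3 builds a benchmark from standard tools: an algorithm with variance regret at most 1 and optimal projection regret. Section 4 proves the two hardness theorems. The first separates regret $O(D^{5/2}\ln n)$ from regret $n^{1/2-\alpha}$, for any $\alpha>0$. The second shows that the Pareto UCB2 coefficient is the exact threshold. Section 5 extends the results to Bernoulli rewards and to random instances, and Section 6 states their limits.

## 2 The fair multi-objective multi-armed bandits problem

An instance consists of $K\ge2$ laws $P_i$ on $[0,1]^D$ with means $\mu_i$. Inequalities between vectors are coordinatewise. Arm $a$ *dominates* arm $i$ if $\mu_a\ge\mu_i$ and $\mu_a\ne\mu_i$. The Pareto front $\mathcal A^*$ is the set of arms that are not dominated. Let $T_i(n)$ count the pulls of arm $i$ among the first $n$ pulls. The letter $C$ denotes absolute constants.

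The gap of arm $i$ is $\varepsilon_i=\max_a\min_j(\mu_a^j-\mu_i^j)$, and $\Delta_i=\sqrt D\,\varepsilon_i$. Following Drugan and Manderick (2015), the **projection regret** and the **variance regret** are

$$R_p(n)=\sum_i\Delta_i\,\mathbb E T_i(n),\qquad R_v(n)=\frac1{|\mathcal A^*|}\sum_{a\in\mathcal A^*}\big(\mathbb E T_a(n)-\bar T\big)^2,$$

where $\bar T$ is the average of $\mathbb ET_a(n)$ over $\mathcal A^*$. We also use the **imbalance**

$$I(n)=\mathbb E\max_{a,a'\in\mathcal A^*}\big(T_a(n)-T_{a'}(n)\big),$$

which satisfies $R_v(n)\le I(n)^2/4$.

Algorithms may be randomised. The **running time** is the time needed for the first $n$ pulls when rewards are rationals of at most $n$ bits.

### 2.1 The fairness vs regret trade-off in Pareto MABs

Let $g=\min_{a\in\mathcal A^*}\min_{k\ne a}\max_j(\mu_a^j-\mu_k^j)$ be the separation of the front. For $c\ge1$ and $0\le\omega<1$, we call an algorithm

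- *$c$-fair on average* if $R_v(n)\le(KD)^c\,n^{2-1/c}$ for all instances and all $n$;
- *$(c,\omega)$-pathwise fair* if $I(n)\le(KD/g)^c\,n^\omega$ for all instances with $g>0$ and all $n$.

Both conditions ask only for a polynomial improvement on the trivial bounds $n^2$ and $n$.

A vector $y$ *escapes* a finite set $\mathcal L\subset[0,1]^D$ if every $L\in\mathcal L$ has an objective $j$ with $y^j\ge L^j$. A *corner* of $\mathcal L$ is an escaping vector with $y^j\in\{0\}\cup\{L^j:L\in\mathcal L\}$ for all $j$. There are at most $(|\mathcal L|+1)^D$ corners, and every nonnegative escaping vector can be rounded down to one.

For a dominated arm, define

$$d_i=\inf\big\{\mathrm{KL}(P_i,Q):\ \text{the mean of }Q\text{ escapes }\{\mu_a:a\in\mathcal A^*\}\big\},$$

where $Q$ ranges over laws on $[0,1]^D$. Pinsker's inequality gives $d_i\ge2\varepsilon_i^2$.

We use two standard facts. By Jensen's inequality, every $W\ge0$ with $\mathbb E_QW\le1$ satisfies

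$$\mathrm{KL}(P,Q)\ge\mathbb E_P\ln W.\tag{1}$$

Next, let two instances differ only in arm $i$, and let $\mathbb P,\mathbb Q$ be the laws of the history of $n$ pulls. For any event $E$ (Garivier et al., 2019),

$$\mathbb E_{\mathbb P}[T_i(n)]\,\mathrm{KL}(P_i,Q_i)=\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2.\tag{2}$$

The argument of Lai and Robbins (1985) now gives the statistical limit for fair algorithms. An instance is *tie-free* if no two arms have the same mean in any objective.

**Proposition 1.** *Suppose that $R_p(n)+I(n)\le n^{o(1)}$ on every tie-free instance. Then, on every tie-free instance with all means below 1, each dominated arm satisfies $\liminf_n\mathbb ET_i(n)/\ln n\ge1/d_i$.*

*Proof.* Take $Q$ as in the definition of $d_i$. Replace $P_i$ by $Q_i=(1-\eta)Q+\eta\delta_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Then $\mathrm{KL}(P_i,Q_i)\le \mathrm{KL}(P_i,Q)-\ln(1-\eta)$, and arm $i$ becomes Pareto optimal. The new instance is tie-free for all but finitely many $\eta\in(0,1)$.

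On $E=\{T_i(n)\le n/(2K)\}$, another arm has at least $n/K$ pulls. In the new instance, that arm either has a positive gap or creates an imbalance of at least $n/(2K)$. Markov's inequality gives $\mathbb Q(E)\le n^{-1+o(1)}$ and $\mathbb P(E)\to1$. Apply (2), let $\eta\to0$, and optimise over $Q$. □

## 3 Fairness vs regret trade-off with unlimited running time

In this section we attain the bound of Proposition 1. We need explicit lower order terms, because Section 4 works at polynomial horizons.

### 3.1 The confidence statistic

For $y\in[0,1)^D$ and a reward vector $X$, put $Z^0=1$ and $Z^j=(1-X^j)/(1-y^j)$. For a law $\nu$, define

$$G(\nu,y)=\max_w\ \mathbb E_\nu\ln\sum_{j=0}^Dw_jZ^j,$$

where $w$ ranges over probability vectors. For $D=1$ this is the dual formula of Honda and Takemura (2010). Controlling such statistics by mixtures of portfolios follows Agrawal et al. (2021) and Orabona and Jun (2024).

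**Lemma 1.** *Let $\nu$ have mean $\mu$, and let $\hat\nu_N$ be the empirical law of its first $N$ samples.*

*(a) $G(\nu,y)$ is the minimum of $\mathrm{KL}(\nu,Q)$ over laws $Q$ with mean at least $y$.*

*(b) $G$ is nondecreasing in $y$. If $y\le(1-b)\mathbf 1$ and $y'\ge y-\eta\mathbf 1$ with $b>0$ and $\eta\ge0$, then $G(\nu,y')\ge G(\nu,y)-\eta/b$.*

*(c) With probability at least $1-e^{-x}$, we have $NG(\hat\nu_N,y)\le x+D\ln(N+1)$ for all $N\ge1$ and all $y\le\mu$.*

*(d) If $y\le(1-b)\mathbf 1$, $G(\nu,y)\ge d>0$ and $0<\alpha<1/2$, then*
$$\mathbb P\{G(\hat\nu_N,y)\le(1-2\alpha)d\}\le e^{-N\alpha^2bd}.$$

*Proof.* Let $W=\sum_jw_jZ^j$ for a maximising $w$. The optimality conditions for log-optimal portfolios state that $\mathbb E_\nu[Z^j/W]\le1$ for $0\le j\le D$ (Cover and Thomas, 2006, Theorem 16.2.1).

(a) If $Q$ has mean at least $y$, then $\mathbb E_QW\le1$, and (1) gives $\mathrm{KL}(\nu,Q)\ge G(\nu,y)$. Conversely, the measure $d\nu/W$ has mass at most 1. Place the missing mass at $\mathbf 1$, where $Z^1,\dots,Z^D$ vanish. The resulting law $Q$ has $\mathbb E_QZ^j\le1$, so its mean is at least $y$. Since $d\nu/dQ\le W$, we get $\mathrm{KL}(\nu,Q)\le G(\nu,y)$.

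(b) Each $Z^j$ is nondecreasing in $y^j$. Passing from $y$ to $y'$ divides it by at most $1+\eta/b$.

(c) Replacing $y$ by $\mu$ only increases the $Z^j$. If $\mu^j=1$, then $X^j=1$ almost surely and we set $Z^j=0$. The average of $\prod_{s\le N}\sum_jw_jZ_s^j$ over uniform $w$ is then a nonnegative supermartingale that starts at 1. This average is always at least $(N+1)^{-D}$ times the maximum over $w$ (Cover and Ordentlich, 1996). Ville's inequality gives the claim.

(d) Put $\ell=\ln W\le\ln(1/b)$ and $\phi(t)=e^{-t}-1+t$. Then $\mathbb E\ell=G:=G(\nu,y)$, and $\mathbb E\phi(\ell)\le G$ because $\mathbb E[1/W]\le1$.

Let $\lambda=\alpha b$. For $t\le0$, the power series gives $\phi(\lambda t)\le\lambda^2\phi(t)$. For $t\ge0$, we have $\phi(\lambda t)\le\lambda^2t^2/2$ and $\phi(t)\ge t^2/(2+t)$. Since $1+\frac12\ln(1/b)\le1/b$, both cases give $\phi(\lambda\ell)\le\lambda^2\phi(\ell)/b$. Hence

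$$\mathbb Ee^{-\lambda\ell}=1-\lambda G+\mathbb E\phi(\lambda\ell)\le e^{-\lambda(1-\alpha)d}.$$

As $NG(\hat\nu_N,y)\ge\sum_{s\le N}\ell_s$, the Chernoff bound finishes the proof. □

### 3.2 The Pareto suspension algorithm

Like exploitative Pareto UCB2, Algorithm 1 plays all plausible arms in epochs of exponential length. Set $\beta_r=\ln(4Kr^22^r)$ and $x_r=\beta_r+\ln(2D)$.

At the start of epoch $r$, each arm $a$ receives a lower confidence vector $L_a$. Suppose that $r\ge2$ and that $a$ was pulled in all $N=2^{r-1}$ rounds of the previous epoch. With the sample mean $\hat\mu^j$ and unbiased sample variance $\hat\sigma_j^2$ of those pulls, put

$$L_a^j=\max(0,\hat\mu^j-\rho_j),\qquad\rho_j=\hat\sigma_j\sqrt{\frac{2x_r}N}+\frac{7x_r}{3(N-1)},$$

and round $L_a^j$ down to a multiple of $1/N$. In all other cases put $L_a=0$.

Let $\hat P_i$ and $\hat\mu_i$ be the empirical law and mean of all $N_i$ rewards seen so far from arm $i$. There are two versions of the statistic $S_i$:

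- the *exact test* uses the minimum of $G(\hat P_i,y)$ over the corners $y$ of $\{L_a:a\ne i\}$;
- the *index test* uses $2\big(\max_{a\ne i}\min_j(L_a^j-\hat\mu_i^j)\big)_+^2$.

**Algorithm 1** Pareto suspension

1. **for** epochs $r=1,2,\dots$ **do**
2. &emsp;Compute the vectors $L_a$ and make all arms active.
3. &emsp;**for** $2^r$ rounds **do**
4. &emsp;&emsp;Examine each active arm $i$ with $N_i\ge1$ in turn. Suspend it for the rest of the epoch if $N_iS_i>\beta_r+D\ln(N_i+1)$ and another arm is active.
5. &emsp;&emsp;Pull each active arm once.

Line 4 may be evaluated with a one-sided error of 1. That is, suspension is allowed only when the inequality holds, and is required when it holds with margin 1. To this accuracy, $G$ is computed by concave maximisation in polynomial time: one may restrict to $w_0\ge1/(8N_i)$, where the gradient is polynomially bounded. The running time is therefore $K^D\,\mathrm{poly}(K,D,n)$ with the exact test, and polynomial with the index test.

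**Theorem 1.** *With either test, Algorithm 1 has $I(n)\le2$ and $R_v(n)\le1$ for all instances and all $n$.*

*Suppose that every objective of every Pareto optimal arm has mean at most $1-b<1$ and variance at most $\sigma^2$. Let $\varepsilon_i>0$ and $0<\alpha<1$. With the exact test and $d=d_i$,*

$$\mathbb ET_i(n)\le(1+\alpha)\frac{\ln n}d+\frac C{\alpha^2b^2}\Big(\frac Dd+\frac{\sigma^2}{d^2}\Big)\ln\frac{2KD}{\alpha bd}.\tag{3}$$

*With the index test, (3) holds with $d=2\varepsilon_i^2$ and without the term in $\sigma^2$.*

*Proof.* We use the empirical Bernstein bounds of Maurer and Pontil (2009, Theorems 4 and 10). For $N\ge2$ independent samples in $[0,1]$ with mean $\mu^j$ and variance $\sigma_j^2$, each of the inequalities

$$\hat\mu^j-\mu^j\le\rho_j,\qquad\mu^j-\hat\mu^j\le\rho_j,\qquad\hat\sigma_j\le\sigma_j+\sqrt{2x_r/(N-1)}$$

fails with probability at most $2e^{-x_r}=e^{-\beta_r}/D$. We apply them, conditionally on the start of epoch $r-1$, to the next $2^{r-1}$ rewards of each arm.

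**Fairness.** Let $F_r$ be the event that $L_a\le\mu_a$ fails for some arm in epoch $r$, or that the conclusion of Lemma 1(c) with $x=\beta_r$ fails for some arm. Then $\mathbb P(F_r)\le2Ke^{-\beta_r}=2^{-r}/(2r^2)$.

Outside $F_r$, the mean of a Pareto optimal arm $i$ escapes $\{L_a:a\ne i\}$. Some corner therefore satisfies $y\le\mu_i$, and the exact test does not suspend $i$. By Lemma 1(a) and Pinsker's inequality, the index statistic is at most the exact one, so the index test does not suspend $i$ either. Counting missed rounds and one incomplete round,

$$I(n)\le1+\sum_r2^r\,\mathbb P(F_r)<2.$$

**Exceptional epochs.** It suffices to treat $\alpha\le1/10$ with leading factor $1+C\alpha$, and then rescale $\alpha$. Write $\Lambda=\ln(2KD/(\alpha bd))$. For both tests $bd\le1$, since $d_i\le\ln(1/b)$ and $\varepsilon_i\le1-b$.

Call epoch $r\ge2$ *good* if neither $F_{r-1}$ nor $F_r$ occurs and $L_a\ge\mu_a-\eta_r\mathbf 1$ for all $a\in\mathcal A^*$, where

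$$\eta_r=C\big(\sigma\sqrt{x_r2^{-r}}+x_r2^{-r}\big).$$

Outside $F_{r-1}$, all Pareto optimal arms are pulled throughout epoch $r-1$. The Bernstein bounds then show that epoch $r$ fails to be good with probability at most $C2^{-r}/r^2$. Such epochs contribute at most $C$ to $\mathbb ET_i(n)$.

Put $u=\alpha bd$ for the exact test and $u=\alpha\varepsilon_i\ge\alpha bd$ for the index test. Call epoch $r$ *early* if $r=1$ or $\eta_r>u$. The early epochs contain at most $C(\sigma^2/u^2+1/u)\Lambda$ rounds. For the index test this is at most $C\Lambda/(\alpha^2d)$.

**The remaining epochs.** For the exact test, let $N_0$ be the last sample size at which $G(\hat P_i,y)\le(1-2\alpha)d$ for some corner $y$ of the true front. For the index test, let it be the last sample size at which $\hat\mu_i^j\ge\mu_i^j+\alpha\varepsilon_i$ for some $j$. Put $N_0=0$ if there is none.

Let $\kappa=\alpha^2bd$. Lemma 1(d) or Hoeffding's inequality gives $\mathbb P(N_0\ge N)\le(2K^D/\kappa)e^{-N\kappa}$. Hence $\mathbb EN_0\le CD\Lambda/\kappa$.

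Consider a good epoch that is not early, and suppose that $N_i>N_0$. If $y'$ escapes $\{L_a:a\ne i\}$, then $y'+u\mathbf 1$ escapes the true front. So some corner $y$ of the true front satisfies $y\le y'+u\mathbf 1$. Lemma 1(b) gives $S_i\ge(1-3\alpha)d$ for the exact test. For the index test, a Pareto optimal arm that attains $\varepsilon_i$ gives $S_i\ge2(1-2\alpha)^2\varepsilon_i^2\ge(1-4\alpha)d$.

Also, $D\ln(N+1)\le\alpha dN$ once $N\ge N_1:=CD\Lambda/(\alpha bd)$. A Pareto optimal arm is active throughout the epoch. Therefore arm $i$ is pulled only while

$$N_i\le\max\Big\{N_0,\ N_1,\ \frac{\beta_r+1}{(1-5\alpha)d}\Big\}.$$

An epoch reached by time $n$ has $2^r\le n+1$, so $\beta_r+1\le(1+\alpha)\ln n+C\ln(2K/\alpha)$. Adding the contributions proves (3). □

### 3.3 Two polynomial time variants

The index test gives up optimality and keeps fairness. Its leading term is $\sum_iD\ln n/(2\Delta_i)$, the limit of the Pareto UCB2 bound. Splitting the arms into small and large gaps in (3) also bounds its regret by $(CD/b)\sqrt{nK\ln(nKD/b)}$.

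The second variant gives up fairness, and runs the exact test on the first objective alone. The vector $(\max_a\mu_a^1,0,\dots,0)$ escapes the front, so the one-objective constant is at least $d_i$. Thus (3) still holds with $d=d_i$, provided that the best arms in that objective are Pareto optimal. This is true in tie-free instances and in the instances of Section 4.

| Algorithm | Bound on $\limsup\mathbb ET_i(n)/\ln n$ | Imbalance | Running time |
|---|---|---|---|
| Exact test | $1/d_i$ | at most 2 | $K^D\cdot$ polynomial |
| Index test | $1/(2\varepsilon_i^2)$ | at most 2 | polynomial |
| One objective | $1/d_i$ | can be linear | polynomial |

The exact test gains much over the index test only if some scalarisation has little noise. Let $V_i$ be the least variance under $P_i$ of a convex combination of the objectives.

**Proposition 2.** *If all means are at most $1-b$, then $d_i/(2\varepsilon_i^2)\le1/(4bV_i)$.*

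*Proof.* The vector with coordinates $y^j=\min(\mu_i^j+\varepsilon_i,1-b)$ escapes the front. Any portfolio has the form $1+U\le1/b$, where $U=\sum_j\lambda_j(y^j-X^j)$ and $\lambda_j\ge0$. With $t=\sum_j\lambda_j$, we have $\mathbb EU\le t\varepsilon_i$ and $\mathbb EU^2\ge t^2V_i$. Since $\ln(1+U)\le U-bU^2/2$, Lemma 1(a) gives $d_i\le\max_t(t\varepsilon_i-bV_it^2/2)=\varepsilon_i^2/(2bV_i)$. □

## 4 The fairness vs running time trade-off

A fair algorithm can stop pulling an arm only after it has excluded every statistically plausible way for that arm to escape the front. We build fronts whose plausible escapes are the cliques of a graph.

Fix $0<\alpha<1/2$ and $c\ge1$. We call an algorithm *fast* in either of two settings.

- **(A)** $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the running time is polynomial in $K$, $D$ and $n$.
- **(B)** The randomised exponential time hypothesis holds, $D\ge D_0$ is a fixed odd number, and the running time is $O((Kn)^{\delta D})$. The constants $D_0$ and $\delta>0$ depend only on $\alpha$ and $c$.

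In setting (B), all instances below have exactly $D$ objectives. We use the hypothesis through the following consequence (Chen et al., 2006; see the proof of Theorem 14.21 in Cygan et al., 2015). There is $\delta_0>0$ such that, for every large enough fixed $m$, no bounded-error algorithm decides in time $O(M^{\delta_0m})$ whether an $M$-vertex graph has an $m$-clique.

### 4.1 The environment

Let $H$ be a graph on $\{1,\dots,M\}$, with $M\ge3$ and $2\le m\le M$. We use two opposed coordinates for each clique vertex. This device comes from hardness proofs in computational geometry (Chan, 2010; Giannopoulos et al., 2012).

Take integer variables $z_j$ indexed by $J=\{u^+,u^-:1\le u\le m\}$, and the following clauses.

1. For each $u$, the clause $z_{u^+}\ge1$ and the clause $z_{u^-}\ge-M$.
2. For each $u$ and $1\le x<M$, the clause $z_{u^+}\ge x+1\ \vee\ z_{u^-}\ge-x$.
3. For each $u<v$ and each ordered pair $(x,x')$ of equal or non-adjacent vertices, the clause
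$$z_{u^+}\ge x+1\ \vee\ z_{u^-}\ge1-x\ \vee\ z_{v^+}\ge x'+1\ \vee\ z_{v^-}\ge1-x'.$$

**Lemma 2.** *If $H$ has an $m$-clique, the clauses have a solution with $|z_j|\le M$ and $\sum_jz_j=0$. Otherwise every solution has $\sum_jz_j\ge1$.*

*Proof.* For vertices $x_1,\dots,x_m$, the assignment $(z_{u^+},z_{u^-})=(x_u,-x_u)$ satisfies the first two families. It satisfies the third exactly when these vertices form an $m$-clique.

Given any solution, put $x_u=\min(z_{u^+},M)\ge1$. The first two families force $z_{u^-}\ge-x_u$. If $\sum_jz_j\le0$, then $(z_{u^+},z_{u^-})=(x_u,-x_u)$ for all $u$, so there is a clique. □

Choose rationals $0<\gamma\le\varepsilon\le1/16$ with $\gamma\le1/(4mM)$. The instance $P(H)$ has $D=2m+3$ objectives: the *block* $J$, one *coin* and two *tags*.

**The noisy arm.** For a probability vector $p$ on $J$ and $q\in(0,1)$, define a law $\nu(p,q)$ as follows. With probability $1-\gamma$, the block is a unit vector drawn according to $p$. With probability $\gamma$, it consists of independent Bernoulli($p_j$) variables. The coin is Bernoulli($q$) and each tag is Bernoulli($1/2$). The block, the coin and the two tags are independent. Arm 0 has law $P_0=\nu(\text{uniform},1/2)$.

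**The front.** The other arms are deterministic. There is one arm for each clause. For every condition $z_j\ge k$ in its clause, this arm pays

$$\frac1{2m}+\Big(k-\frac1{4m}\Big)\gamma\ \in[0,1/2]$$

in objective $j$. It pays $3/4$ in the rest of the block and in the coin. One further arm, the *gap arm*, pays $3/4$ throughout the block and $1/2+\varepsilon$ in the coin. Number these arms $a=1,\dots,K-1$, and give arm $a$ the tags $\big(\frac58+\frac a{8K},\frac34-\frac a{8K}\big)$.

Note that $M\le K\le M^4$ and $D\le M^2$.

**Lemma 3.** *(a) The front of $P(H)$ is $\{1,\dots,K-1\}$. Arm 0 has $\varepsilon_0=\varepsilon$ and $V_0\ge\gamma/(2D^2)$.*

*(b) If $H$ has no $m$-clique, then $d_0\ge\gamma/(16D)$.*

*(c) If $H$ has an $m$-clique, then $P_0$ can be replaced by a law $Q_0$ so that all $K$ arms are Pareto optimal, $g\ge\gamma/(8K)$, and*
$$\mathrm{KL}(P_0,Q_0)\le h:=\frac{2(\varepsilon+\gamma)^2}{1-4(\varepsilon+\gamma)^2}+16M^4\gamma^2.$$

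*Proof.* (a) Every arm $a\ge1$ beats every other arm by at least $1/(8K)$ in a tag. The gap arm beats arm 0 by $\varepsilon$ in the coin and by more elsewhere. Each clause has a condition with $k\le1$, and in that objective its arm exceeds arm 0 by less than $\gamma\le\varepsilon$. So $\varepsilon_0=\varepsilon$.

The covariance matrix of $P_0$ is at least $\gamma/(2D)$ times the identity, and a probability vector has squared norm at least $1/D$. This gives the bound on $V_0$.

(b) Let $Q$ have a mean $y$ that escapes the front. If $y^j\ge\mu_0^j+1/8$ for some $j$, Pinsker's inequality gives $\mathrm{KL}(P_0,Q)\ge1/32$, which suffices.

Otherwise all $y^j<5/8$, so $y$ escapes each clause arm through an objective named in its clause. The integers

$$z_j=\Big\lfloor\frac{y^j-1/(2m)}\gamma+\frac1{4m}\Big\rfloor$$

therefore satisfy all clauses. By Lemma 2,

$$\sum_{j\in J}y^j\ge1+\gamma\Big(\sum_jz_j-\frac12\Big)\ge1+\frac\gamma2.$$

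Let $S$ be the sum of the block rewards, and put $U=(1+\gamma/2-S)/(4D)\ge-1/4$. Then $\mathbb E_Q(1+U)\le1$. Under $P_0$, the sum $S$ has mean 1 and variance at most $\gamma$. By (1),

$$\mathrm{KL}(P_0,Q)\ge\mathbb E_{P_0}(U-U^2)\ge\frac\gamma{8D}-\frac\gamma{8D^2}\ge\frac\gamma{16D}.$$

(c) Take $z$ from Lemma 2 and put $p_j=1/(2m)+z_j\gamma$. This is a probability vector with entries in $[1/(4m),1/2]$. Let $Q_0=\nu(p,1/2+\varepsilon+\gamma)$.

Arm 0 now beats each clause arm by at least $\gamma/(4m)$ in an objective whose condition holds. It beats the gap arm by $\gamma$ in the coin. The tags are unchanged, so all arms are Pareto optimal and $g\ge\gamma/(8K)$.

The coin contributes $-\frac12\ln(1-4(\varepsilon+\gamma)^2)$ to the divergence, which is at most the first term of $h$. By convexity and the bound $\mathrm{KL}\le\chi^2$, the block contributes at most $\sum_j(z_j\gamma)^2/(p_j(1-p_j))\le16m^2M^2\gamma^2$. □

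If $H$ has no $m$-clique, Theorem 1 applies with $b=1/4$ and $\sigma=0$. By Lemma 3(b), the regret $R_p^{\rm ex}$ of Algorithm 1 with the exact test satisfies

$$R_p^{\rm ex}(n)\le CD^{5/2}\,\frac\varepsilon\gamma\,\ln\frac{nKD}\gamma.\tag{4}$$

The next lemma transfers a lower bound from graphs with a clique to graphs without one.

**Lemma 4.** *Let $n$, $1/\varepsilon$ and $1/\gamma$ be integer powers of $M$, with exponents depending only on $\alpha$ and $c$. Let $t=t(M)$ be an integer computable in time polynomial in $M$. Suppose that a fast algorithm has $\mathbb ET_0(n)\ge t+1$ on $P(H)$ for all large graphs with an $m$-clique. Then it has $\mathbb ET_0(n)>t$ on $P(H)$ for some arbitrarily large graphs without one.*

*Proof.* Suppose not. Given a large graph $H$ and the number $m$, simulate $Mn^2$ independent runs of $n$ pulls on $P(H)$. Accept if the average of $T_0(n)$ exceeds $t+1/2$. Only $P(H)$ is simulated, so no knowledge of a clique is needed.

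Since $0\le T_0(n)\le n$, Chebyshev's inequality shows that this decides whether $H$ has an $m$-clique with error at most $1/M$. Sampling the rational probabilities from fair bits adds negligible error.

In setting (A) the test takes polynomial time, which puts NP in BPP. In setting (B) it takes time $O(M^{s_0(1+\delta D)})$, where $s_0$ depends only on $\alpha$ and $c$. This is $O(M^{\delta_0m})$ if $\delta$ is small and $D_0$ is large. Both cases contradict the assumption. □

### 4.2 Algorithms that are fair on average

**Theorem 2.** *For every fast algorithm that is $c$-fair on average, there are arbitrarily large horizons $n$, and instances with $K,D\le n^\alpha$ and one dominated arm, on which*

$$R_p(n)\ge n^{1/2-\alpha}\qquad\text{while}\qquad R_p^{\rm ex}(n)\le CD^{5/2}\ln n.$$

*Proof.* Choose an integer $s$ with $2s\ge\max\{13/\alpha,\ c(13+6c)\}$. Put $n=M^{2s}$ and $\varepsilon=\gamma=M^{-s}$. For large $M$ these parameters are admissible, $h\le17M^4/n$, and fairness gives $R_v(n)\le n^2/(16K^3)$.

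Let $H$ have an $m$-clique. Let $\mathbb P$ refer to $P(H)$ and $\mathbb Q$ to the instance of Lemma 3(c). In the latter all arms are Pareto optimal, so

$$\big(\mathbb E_{\mathbb Q}T_0(n)-n/K\big)^2\le KR_v(n)\le n^2/(16K^2).$$

Hence $\mathbb E_{\mathbb Q}T_0(n)\ge3n/(4K)$.

If $\mathbb E_{\mathbb P}T_0(n)<n/(4K)$, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at least $1/(2K)$. Pinsker's inequality and (2) then give $h\,\mathbb E_{\mathbb P}T_0(n)\ge1/(2K^2)$. So in every case

$$\mathbb E_{\mathbb P}T_0(n)\ge\min\Big\{\frac n{4K},\frac1{2K^2h}\Big\}\ge\frac n{34M^{12}}.$$

Apply Lemma 4 with $t=n/M^{13}$. It yields arbitrarily large graphs without an $m$-clique for which $R_p(n)\ge\varepsilon t=n^{1/2}M^{-13}\ge n^{1/2-\alpha}$. For these graphs, (4) gives the upper bound. □

In setting (B) the number of objectives is constant, so the separation is between $O(\ln n)$ and $n^{1/2-\alpha}$. The exponent $1/2$ cannot be raised, by the bound for the index test in Section 3.3. Theorems 1 and 2 together show that the exponent in the running time must grow linearly with $D$, and that linear growth suffices.

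### 4.3 Pathwise fair algorithms

**Theorem 3.** *Let $\omega+\alpha<1$. There is $\theta=\theta(\alpha,c)>0$ with the following property. For every fast, $(c,\omega)$-pathwise fair algorithm, there are arbitrarily large horizons $n$, and instances with one dominated arm at distance $\Delta\le n^{-\theta}$ from the front, on which*

$$R_p(n)\ge(1-\omega-\alpha)\,\frac{D\ln n}{2\Delta}\qquad\text{while}\qquad R_p^{\rm ex}(n)\le\frac{\ln n}{\Delta^\alpha}.$$

*On these instances, $R_p(n)/R_p^{\rm ex}(n)\ge V_0^{-(1-\alpha)}$.*

*Proof.* Put $s=\lceil18/\alpha\rceil$ and $s'=\lceil4(c(s+14)+5)/\alpha\rceil$. Take $\varepsilon=M^{-s}$, $\gamma=M^{-s-3}$ and $n=M^{s'}$. As $M\to\infty$, we have $h=(2+o(1))\varepsilon^2$, uniformly in $m$ and $H$.

Let $H$ have an $m$-clique, define $\mathbb P$ and $\mathbb Q$ as before, and let $E=\{T_0(n)\le n/(2K)\}$. Under $\mathbb Q$ all arms are Pareto optimal, so $E$ forces an imbalance of at least $n/(2K)$. Moreover $KD/g\le M^{s+14}$ for large $M$. Fairness and Markov's inequality give

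$$\mathbb Q(E)\le2KM^{c(s+14)}n^{\omega-1}\le n^{-(1-\omega-\alpha/4)}.$$

If $\mathbb E_{\mathbb P}T_0(n)\le\varepsilon^{-2}\ln n$, then $\mathbb P(E)\ge1-2K\ln n/(n\varepsilon^2)=1-o(1)$, and we apply (2). So in every case, for large $M$,

$$\mathbb E_{\mathbb P}T_0(n)\ge\Big(1-\omega-\frac\alpha2\Big)\frac{\ln n}{2\varepsilon^2}.$$

Fix a rational $\tau$ strictly between $1-\omega-\alpha$ and $1-\omega-\alpha/2$. Apply Lemma 4 with an integer $t$ within 1 of $\tau\ln n/(2\varepsilon^2)$. Multiplying by $\Delta=\sqrt D\,\varepsilon$ gives the lower bound for arbitrarily large graphs without an $m$-clique.

For these graphs, (4) gives $R_p^{\rm ex}(n)\le M^9\ln n$. Since $\Delta\le M^{1-s}$, this is at most $\Delta^{-\alpha}\ln n$, and we may take $\theta=(s-1)/s'$. Finally, the ratio of the two regrets is at least $M^{s-10}$, while $1/V_0\le M^{s+8}$ and $(s-10)/(s+8)\ge1-\alpha$. □

For $\omega=0$, this lower bound matches the coefficient $D/(2\Delta)$ of the index test. Among fast algorithms with bounded imbalance, the Pareto UCB2 coefficient is therefore attainable, and no fixed fractional improvement on it can be guaranteed on these instances. The last claim of the theorem matches Proposition 2: the price of speed can be almost the whole factor $1/V_0$.

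Such hardness has to be a finite horizon statement. An algorithm that uses the index test until $2^r\ge K^D$, and the exact test afterwards, is fair, asymptotically optimal and polynomial in $K$, $D$ and $n$. An asymptotic analysis on a fixed instance therefore cannot detect the gap.

## 5 Bernoulli and random environments

The experiments of Drugan and Manderick (2015) use Bernoulli rewards. Theorem 3 extends to such rewards if the benchmark may first sample the front.

**Corollary 1.** *Replace each deterministic arm of $P(H)$ by independent Bernoulli objectives with the same means. Theorem 3 still holds if Algorithm 1 is given a warm-up. The modified algorithm has $I(n)\le K^w+3$ for all instances and all $n$, where $w$ depends only on $\alpha$.*

*Proof.* The lower bound uses only the means of arms $1,\dots,K-1$ and the ability to sample them, so it is unchanged.

For the upper bound put $w=2s+11$, with $s$ as in Theorem 3. First pull all arms in turn, $K^3$ times each. Select every arm whose sample mean exceeds that of each other arm by at least $1/(16K)$ in some objective. Pull each selected arm $K^w$ more times.

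Then start Algorithm 1 with one change. For a selected arm, replace $L_a^j$ by the mean of its $K^w$ extra samples minus $\sqrt{x_r/K^w}$, rounded down to a multiple of $K^{-w}$, whenever this is larger. By Hoeffding's inequality, $\mathbb P(F_r)$ grows by at most $Ke^{-\beta_r}/2$. This gives the bound on $I(n)$.

On the hard instances, all first-stage means are accurate to $1/(64K)$, except with probability $2KDe^{-K/2048}\le1/n$ for large $M$. In that case exactly the arms $1,\dots,K-1$ are selected. In the proof of Theorem 1 we can then take $\eta_r=3\sqrt{x_r/K^w}$, which is $o(\gamma/D)$ in all epochs up to time $n$. Only the first epoch is early, so the term in $\sigma^2$ disappears and (4) holds. The warm-up and the exceptional event add at most $\Delta(K^3+1)\le1$ to the regret. □

The hard instances can also be drawn at random. The *planted clique hypothesis* states that no polynomial time test distinguishes, with non-vanishing advantage, the random graph $G(M,1/2)$ from the same graph with a planted clique of size $m=\lceil M^{1/3}\rceil$. Its use for statistical lower bounds follows Berthet and Rigollet (2013).

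**Corollary 2.** *Under the planted clique hypothesis, for polynomial time algorithms that are fair in the respective sense, the conclusions of Theorems 2 and 3 hold on $P(H)$ with probability $1-o(1)$ over $H\sim G(M,1/2)$.*

*Proof.* The test in Lemma 4 accepts planted graphs with probability $1-o(1)$. By the hypothesis, it also accepts $G(M,1/2)$ with probability $1-o(1)$. It accepts a graph with $\mathbb ET_0(n)\le t$ only with probability $o(1)$, so such graphs have probability $o(1)$. Finally, $G(M,1/2)$ has no $m$-clique with probability $1-o(1)$, so (4) applies. □

## 6 Conclusion

We have studied projection regret, fairness and running time together. A fair algorithm attains the optimal regret in time $K^D$ times a polynomial. Polynomial time suffices if one gives up fairness, or if one accepts the Pareto UCB2 coefficient. Under standard complexity assumptions, a fast and fair algorithm can lose everything between logarithmic regret and almost $\sqrt n$.

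The hard instances have many objectives, polynomially small gaps, and a scalarisation with little noise. Problems with two objectives are not hard in this sense, because the exact test then runs in polynomial time.
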